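# Separation Theorems for Higher-Degree Convex Orders on Large Sums of Independent Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An increasing convex order shift splits into shifts of degrees 1 and 2 in either order. This symmetry is lost for the weak $n$-convex order with $n\ge3$, and we show that aggregation restores it. If $X,Y\in L^{n-1}$ are ranked in the weak $n$-convex order, then for all large $N$ the sums of $N$ independent copies are separated by an $(n-1)$-convex and an $n$-convex shift, in both orders. For independent $[0,1]$-valued risks that are ranked term by term, a total variance of $C_n\log(2+1/\Delta)$ suffices, where $\Delta>0$ is the gap between the $(n-1)$-th moments of the sums. The logarithm is optimal. When fewer moments are preserved, we determine which lists of degrees at most $n$ separate the large i.i.d. sums of every nondegenerate ranked pair. If the first moment to change has order $\ell<n$, these are exactly the lists that contain $\ell$, $n$, and a degree above $\ell$ of the opposite parity to $\ell$.

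**MSC subject classification:** 60E15, 60F10, 91B30

**Keywords:** Weak $n$-convex order; Separation theorem; Risk aggregation; Integrated survival function; Moderate deviations

## 1 Introduction

A comparison of two risks often combines several effects, such as changes in size, in dispersion and in skewness. The $k$-convex orders isolate these effects one degree at a time (Ekern, 1980; Denuit et al., 1998). A separation theorem writes a composite comparison as a succession of such pure shifts.

For the increasing convex order, a shift in the usual stochastic order and a shift in the convex order always suffice, and either may come first (Makowski, 1994; Müller, 1996). Denuit et al. (2014) showed for nonnegative risks that a weak 3-convex shift is a 2-convex shift followed by a 3-convex shift. Su et al. (2026) extended this to $L^2$ and found that the two steps cannot in general be exchanged. They also conjectured separation theorems, with increasing degrees, for the weak $n$-convex order and for the more general $(n,m)$-CX order.

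An insurer usually holds a sum of many independent risks. This suggests a question that we have not found in the literature: *do the obstructions to separation survive aggregation, and if not, how large must the portfolio be?*

Convolution is known to strengthen stochastic comparisons. Aubrun and Nechita (2009) obtain the usual stochastic order between large convolution powers from strict inequalities between the means, the exponential moments and the endpoints of the supports. Pomatto et al. (2020) obtain first- and second-degree dominance by adding a specially constructed independent noise. Those results produce a single pure shift. In our setting no single shift need exist for any portfolio size, and sometimes two shifts are not enough.

We prove that, for sufficiently large i.i.d. sums, the conjectured chains exist in every arrangement of their degrees, with at most three nontrivial steps. Only moments of order $n-1$ are assumed, the laws may be discrete, and the chains are exact. For the weak $n$-convex order and bounded risks, the variance needed is logarithmic in the reciprocal of the moment gap, and this is sharp. The example proving sharpness also shows that the conjecture for single risks fails for every even $n\ge4$.

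Section 2 fixes notation and collects the tools. Section 3 treats the weak $n$-convex order and the logarithmic bound. Section 4 classifies the separating lists of degrees for the $(n,m)$-CX order, and Section 5 describes what remains open.

The summands of every sum of random variables are independent. The letter $C$ denotes constants that may change from line to line.

## 2 Preliminaries

### 2.1 Integrated survival functions and convex orders

Write $\mathcal L(X)$ for the law of $X$. For a finite signed measure $\sigma$ with enough finite moments, put $M_j(\sigma)=\int x^j\,d\sigma$ and

$$
I_k\sigma(t)=\int_{(t,\infty)}\frac{(x-t)^{k-1}}{(k-1)!}\,d\sigma(x),\qquad
J_k\sigma(t)=\int_{(-\infty,t]}\frac{(t-x)^{k-1}}{(k-1)!}\,d\sigma(x).
$$

Thus $I_k\mathcal L(X)$ is the $k$-th integrated survival function of $X$. We have $I_{k+1}\sigma(t)=\int_t^\infty I_k\sigma$, $J_{k+1}\sigma(t)=\int_{-\infty}^tJ_k\sigma$, and

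$$
I_k\sigma(t)-(-1)^kJ_k\sigma(t)=\int\frac{(x-t)^{k-1}}{(k-1)!}\,d\sigma(x).\tag{2.1}
$$

Let $\mathscr C_k$ be the cone of all $\sigma$ with $M_0(\sigma)=\dots=M_{k-1}(\sigma)=0$ and $I_k\sigma\ge0$. On this cone $I_k\sigma=(-1)^kJ_k\sigma$. If the $k$-th moment exists, then $M_k(\sigma)=k!\int I_k\sigma$, which is positive unless $\sigma=0$. An example is

$$B_{k,h}=(\delta_h-\delta_0)^{*k}\in\mathscr C_k,\qquad h>0.$$

Here $I_kB_{k,h}$ is the $k$-fold convolution of $1_{[0,h)}$, and $M_k(B_{k,h})=k!\,h^k$.

**Definition 2.1.** Let $0\le m<n$, $X,Y\in L^{n-1}$ and $\sigma=\mathcal L(Y)-\mathcal L(X)$. Following Su et al. (2026), write $X\le_{(n,m)\text{-cx}}Y$ if $I_n\sigma\ge0$ and $M_j(\sigma)=0$ for $j\le m$. The case $m=n-2$ is the weak $n$-convex order $\le_{n\text{-wcx}}$. The case $m=n-1$, that is $\sigma\in\mathscr C_n$, is the $n$-convex order $\le_{n\text{-cx}}$.

In particular, $\le_{1\text{-cx}}$ is the usual stochastic order and $\le_{2\text{-wcx}}$ is the increasing convex order. The *classical separation theorem* says that $X\le_{2\text{-wcx}}Y$ implies both $X\le_{1\text{-cx}}Z\le_{2\text{-cx}}Y$ and $X\le_{2\text{-cx}}Z'\le_{1\text{-cx}}Y$ for some $Z,Z'$ (Shaked and Shanthikumar, 2007, Theorem 4.A.6).

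For $S=X_1+\dots+X_N$ and $T=Y_1+\dots+Y_N$, Lindeberg's replacement gives

$$
\mathcal L(T)-\mathcal L(S)=\sum_{i=1}^N\big(\mathcal L(Y_i)-\mathcal L(X_i)\big)*\mathcal L(W_i),\qquad
W_i=\sum_{j<i}Y_j+\sum_{j>i}X_j.\tag{2.2}
$$

Since $I_k$ and $J_k$ commute with convolution, all the above orders pass from summands to sums. If the moments of order below $j$ agree term by term, then the gaps between the $j$-th moments add.

### 2.2 Correcting moments on an interval

Let $k\ge2$, and let $\lambda$ be a finite measure on a compact interval $A$ with more than $k$ support points. For a signed measure $\rho$ with finite moments of order below $k$, there is a unique polynomial $p$ of degree below $k$ such that $M_j(\rho-p\lambda)=0$ for all $j<k$. We call $\rho-p\lambda$ the *$k$-correction of $\rho$ by $\lambda$*.

**Lemma 2.1.**

1. If $\rho\ge0$ is concentrated on $(-\infty,R]$ with $R<\min A$, then $J_k(\rho-p\lambda)\ge0$.
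2. Let $\rho$ be concentrated on $[R,\infty)$ with $R>\max A$, and let $I_k\rho\ge0$ on $[R,\infty)$. If the moments of $\rho$ of order below $k$ are those of a nonnegative measure on $[R,\infty)$, then $\rho-p\lambda\in\mathscr C_k$.
3. If $q$ is the monic orthogonal polynomial of degree $k$ for $\lambda$, then $q\lambda\in\mathscr C_k$ and $M_k(q\lambda)=\int q^2\,d\lambda$.

*Proof.* We use the cut criterion of Karlin and Novikoff (1963). Suppose that the moments of $\sigma$ of order below $k$ vanish, and that $\mathbb R$ splits into at most $k+1$ intervals on each of which $\sigma$ has one sign. Then $I_k\sigma=(-1)^kJ_k\sigma$ does not change sign. Indeed, $I_1\sigma,\dots,I_k\sigma$ vanish at $\pm\infty$, so each integration removes at least one sign change.

The criterion applies in (1) and (3). In (1) the sign is read off at $\min A$, and in (3) it is given by $M_k(q\lambda)=\int q^2d\lambda>0$.

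In (2), replacing $\rho$ by the nonnegative measure changes neither $p$ nor the values of $I_k\rho$ on $(-\infty,R]$. The mirror image of (1) therefore gives $I_k(\rho-p\lambda)\ge0$ there. On $[R,\infty)$ this function equals $I_k\rho$. ∎

We shall use two observations.

**(R1)** Let $\lambda$ vary along a sequence converging weakly to a measure with positive density on $A$. The Gram matrices of the monomials then converge to an invertible matrix. Hence $q$ converges, and eventually $\sup_A|p|\le C\max_{j<k}|M_j(\rho)|$, with $C$ independent of $\rho$.

**(R2)** The moment condition in (2) holds whenever the moments of $\rho$ are close enough to those of a fixed nonzero, nonnegative, absolutely continuous measure on $[R,\infty)$. To see this, multiply that measure, on a compact interval of positive mass, by one plus a small polynomial.

### 2.3 Tail estimates for sums

Let $U_N=N^{-1/2}(\xi_1+\dots+\xi_N)$, where the $\xi_i$ are i.i.d. with mean 0, variance 1 and $\mathbb E|\xi_1|^r<\infty$ for some $r\ge2$. The following facts are classical.

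**(F1)** The variables $|U_N|^r$ are uniformly integrable (von Bahr, 1965).

**(F2)** If $0<\kappa<r-2$, then $\mathbb P(\pm U_N>\sqrt{\kappa\log N})\sim N^{-\kappa/2}/\sqrt{2\pi\kappa\log N}$ (Rubin and Sethuraman, 1965).

**(F3)** For $y>0$ and $K\ge1$ (Fuk and Nagaev, 1971),
$$\mathbb P(|U_N|\ge y)\le N\,\mathbb P(|\xi_1|\ge y\sqrt N/K)+2e^K(1+y^2/K)^{-K}.$$

Now let $W$ be a sum of centered variables bounded by 1 in absolute value, and let $v=\operatorname{Var}W$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{\pm\theta W}\le e^{\theta^2v},\qquad0<\theta\le1.\tag{2.3}$$

The next lemma is a form of the Cramér–Feller theorem (Feller, 1943). We include the standard tilting argument.

**Lemma 2.2.** Along a sequence of such sums, suppose that $x/\sqrt v\to\infty$ and $x/v\to0$. Then there are $\zeta>0$ and $h\sim v/x$, varying along the sequence, such that for each fixed integer $j\ge0$ and each fixed $u\in\mathbb R$,

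$$\mathbb E[(t-W)^j;\,W\le t]\sim j!\,\zeta h^je^u\qquad\text{at }t=-x+hu.$$

*Proof.* Let $\mathbb P_\theta$ have density proportional to $e^{-\theta W}$. Tilting multiplies the law of each summand by a density between $e^{-2\theta}$ and $e^{2\theta}$. Thus the variance $v_\theta$ of $W$ under $\mathbb P_\theta$ lies between $e^{-2\theta}v$ and $e^{2\theta}v$. Since $\frac{d}{d\theta}\mathbb E_\theta W=-v_\theta$, some $\theta\sim x/v$ satisfies $\mathbb E_\theta W=-x$.

Put $h=1/\theta$ and $U=\theta(W+x)$. Under $\mathbb P_\theta$, the variable $U$ is centered with standard deviation $s=\theta\sqrt{v_\theta}\to\infty$. The Berry–Esseen error is $O(v^{-1/2})=o(1/s)$. Hence $\sqrt{2\pi}\,s\,\mathbb P_\theta(U\in\cdot)$ converges vaguely to Lebesgue measure and gives uniformly bounded mass to unit intervals.

The law of $U$ under $\mathbb P$ is $\zeta e^z$ times this measure, for a constant $\zeta$. The claim follows from $\int_{-\infty}^u(u-z)^je^z\,dz=j!\,e^u$. ∎

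## 3 Separation theorem for the weak $n$-convex order

**Theorem 3.1.** Let $n\ge3$ and $X_i\le_{n\text{-wcx}}Y_i$ for $i=1,\dots,N$. Put
$$S=\sum_iX_i,\qquad T=\sum_iY_i,\qquad V=\operatorname{Var}S,\qquad\Delta=\mathbb E[T^{n-1}]-\mathbb E[S^{n-1}].$$
There exist $Z,Z'\in L^{n-1}$ with

$$
S\le_{(n-1)\text{-cx}}Z\le_{n\text{-cx}}T\qquad\text{and}\qquad S\le_{n\text{-cx}}Z'\le_{(n-1)\text{-cx}}T\tag{3.1}
$$

in each of the following situations.

1. The $X_i$ and $Y_i$ are copies of fixed $X,Y\in L^{n-1}$, and $N\ge N_0(n,X,Y)$.
2. All $X_i,Y_i$ take values in $[0,1]$, $\Delta>0$, and $V\ge C_n\log(2+1/\Delta)$, where $C_n$ depends only on $n$.

Letting $t\to-\infty$ in (2.1) shows that $\Delta\ge0$. If $\Delta=0$, then (3.1) holds with $Z=S$ and $Z'=T$. From now on we write $r=n-1$.

The idea is to carry out the whole shift of degree $r$ in the left tail, at the depth where the lower partial moment of order $r$ equals $\Delta$. The tail looks exponential there, and the next lemma applies.

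**Lemma 3.2.** Consider a sequence of pairs $(P,Q)$ of finite nonnegative measures with finite $r$-th moments such that
$$M_j(Q-P)=0\ \ (j<r),\qquad M_r(Q-P)=(-1)^rr!,\qquad H:=J_n(Q-P)\le1.$$
Let $\Lambda=P$ throughout or $\Lambda=Q$ throughout. Suppose that, for every $u\in\mathbb R$,
$$J_n\Lambda(u)\to e^u\qquad\text{and}\qquad\sup_{t\le u}H(t)\to0.$$
Then eventually there is a signed measure $\alpha$, with the same moments as $Q-P$ up to order $r$, such that $J_r\alpha\ge0$ and $J_n\alpha\ge H$. Moreover, $P+\alpha\ge0$ if $\Lambda=P$, and $Q-\alpha\ge0$ if $\Lambda=Q$.

*Proof.* By monotonicity, $J_n\Lambda\to e^u$ locally uniformly. Differentiating $n$ times in the sense of distributions shows that the nonnegative measures $\Lambda$ converge vaguely to $e^u\,du$. So (R1) applies to $\lambda=\Lambda|_A$ for every fixed interval $A=[b-1,b]$.

By Lemma 2.1(3), there is a polynomial $w$ such that $\alpha_0=w\lambda$ has the same moments as $Q-P$ up to order $r$, and $J_r\alpha_0\ge0$. By translation, the limit of $\sup_A|w|$ is $e^{-b}$ times a constant depending only on $r$. Fix $b$ so large that eventually $|w|\le1/2$ on $A$.

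Put $\Theta=Q$ if $\Lambda=Q$, and $\Theta=P+Q$ if $\Lambda=P$. Then $\Theta\ge Q$, and $J_n\Lambda\le J_n\Theta\le2J_n\Lambda+o(1)$ pointwise. For $a<b-1$, let $\rho=\Theta|_{(-\infty,a)}$, and let $\alpha_1=\rho-p\lambda$ be its $r$-correction. Lemma 2.1(1) gives $J_r\alpha_1\ge0$, so that
$$e:=J_n\alpha_1(b)=(-1)^rM_r(\alpha_1)/r!\ge0.$$
For $x<a$ we have $1\le b-x\le(b-a)(a+1-x)$. Hence

$$\limsup\int(b-x)^r\,d\rho\le2\,r!\,(b-a)^r\exp(a+1),$$

and the right side tends to 0 as $a\to-\infty$. By (R1), we can fix $a$ so that eventually $|p|\le1/2$ on $A$ and $e\le1$.

Set $\alpha=\alpha_1+(1-e)\alpha_0$. It has the required moments, and $J_r\alpha\ge0$. It consists of $\rho$ and a measure on $A$ dominated in absolute value by $\Lambda$, which proves the last assertion of the lemma.

It remains to compare $J_n\alpha$ with $H$. On $(-\infty,a]$ we have $J_n\alpha=J_n\Theta\ge J_nQ\ge H$. On $[a,b]$, monotonicity gives $J_n\alpha\ge J_n\Theta(a)\ge\exp(a)/2\ge H$ eventually. On $[b,\infty)$ we have $J_n\alpha=1\ge H$. ∎

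*Proof of Theorem 3.1.* Assume $\Delta>0$, and center each pair $(X_i,Y_i)$ at its common mean. If $X$ is constant in situation (1), then $n=3$ and $S\le_{2\text{-cx}}T$, so we may take $Z=T$ and $Z'=S$. We exclude this case.

If the theorem were false, (3.1) would fail along a sequence of portfolios, with $N\to\infty$ in situation (1) or with $V/\log(2+1/\Delta)\to\infty$ in situation (2). In both situations,

$$V\to\infty\qquad\text{and}\qquad\log(2+1/\Delta)=o(V).\tag{3.2}$$

If $r\ge3$, then $\Delta=O(V)$. This is clear in (1), and in (2) we have $\Delta\le\sum_i(\mathbb E|X_i|^r+\mathbb E|Y_i|^r)\le2V$. After passing to a subsequence, one of the following two cases therefore occurs.

*Case 1. Suppose $\Delta/V^{r/2}\to0$.* Then $\operatorname{Var}T\sim V$. Write $\mu=\mathcal L(S)$, $\nu=\mathcal L(T)$ and $c=\Delta/r!$. Let $(P,Q)=(\mu,\nu)$ for even $r$, and $(P,Q)=(\nu,\mu)$ for odd $r$. By (2.1),
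$$H:=J_n(Q-P)=c-I_n(\nu-\mu)\le c.$$
Fix $\Lambda\in\{P,Q\}$. We verify the hypotheses of Lemma 3.2 after a change of scale.

In situation (2), let $W$ be the sum whose law is $\Lambda$. In situation (1), replace the summands of that sum by copies of a finitely supported variable with the same first $r$ moments, which exists by Richter's (1957) theorem, and call the new sum $W$. After a fixed rescaling, its summands are bounded by 1. Put $G=J_n\mathcal L(W)$ and $v=\operatorname{Var}W\sim V$. We claim that

$$\sup_t|J_n\Lambda(t)-G(t)|=o(c).\tag{3.3}$$

Only situation (1) needs an argument. By (2.2), the difference is a sum of $N$ terms $\mathbb Ef(t-W_i')$. Here $f$ is $J_n$ of the difference between the two summand laws, so it is continuous and vanishes at $\pm\infty$ by (2.1). Each $W_i'$ contains at least $(N-1)/2$ copies of one of two fixed nondegenerate variables. By the central limit theorem, the probability that $W_i'$ lies in an interval of given length tends to 0, uniformly in $i$ and in the interval. The sum is thus $o(N)=o(c)$.

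Define $x$ by $G(-x)=c$. Since $c=o(v^{r/2})$, the central limit theorem gives $x/\sqrt v\to\infty$. For fixed $\theta\in(0,1]$, (2.3) and (3.2) give
$$G(-2\theta v)\le\theta^{-r}e^{-\theta^2v}<c$$
eventually, so $x=o(v)$. Lemma 2.2 and (3.3) now provide $h=o(x)$ with
$$J_n\Lambda(-x+hu)/c\to e^u,\qquad u\in\mathbb R.$$

Next, (2.2) gives $H(t)=\sum_i\mathbb EH_i(t-W_i)$, where $H_i=(-1)^rJ_n(\mathcal L(Y_i)-\mathcal L(X_i))$. By (2.1), $H_i\le c_i$ for constants $c_i\ge0$ with sum $c$. Chebyshev's inequality yields

$$
0\le\sup_{t\le-x/2}H(t)\le\frac{16\,c\operatorname{Var}T}{x^2}+\sum_i\sup_{y\le-x/4}H_i(y)=o(c).
$$

Indeed, the last sum is $o(N)$ in situation (1) and eventually zero in situation (2).

Push $P$ and $Q$ forward by $t\mapsto(t+x)/h$ and multiply them by $h^r/c$. Lemma 3.2 applies to the resulting measures. Transforming back, we obtain $\alpha$ such that $\alpha'=(-1)^r\alpha\in\mathscr C_r$. The measure $\nu-\mu-\alpha'$ has vanishing moments up to order $r$, and
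$$I_n(\nu-\mu-\alpha')=J_n\alpha-H\ge0.$$
It therefore belongs to $\mathscr C_n$.

For one choice of $\Lambda$ we have $\mu+\alpha'\ge0$, and we take this as the law of $Z$. For the other choice we have $\nu-\alpha'\ge0$, and we take this as the law of $Z'$. So (3.1) eventually holds, a contradiction.

*Case 2. Suppose $r=2$ and $V/s^2\to\kappa<1$, where $s^2=\operatorname{Var}T$.* The first chain in (3.1) exists for every pair in $L^2$ ranked by $\le_{3\text{-wcx}}$ (Su et al., 2026, Theorem 4.1). For the second chain we pool the lower tail of $T$, in the spirit of the tangent construction of Müller (1996).

Write $T=F_T^{-1}(U)$ with $U$ uniform on $(0,1)$. Let $Z'=T$ on $\{U>u\}$, and let $Z'=a:=\mathbb E[T\mid U\le u]$ elsewhere. By continuity, we can choose $u\in(0,1)$ so that $\operatorname{Var}Z'=V$. Jensen's inequality gives $Z'\le_{2\text{-cx}}T$. Put $b=F_T^{-1}(u)$ and
$$D=I_3\big(\mathcal L(Z')-\mathcal L(S)\big)=J_3\big(\mathcal L(S)-\mathcal L(Z')\big).$$
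The first expression shows that $D\ge0$ on $[b,\infty)$. The second shows that $D\ge0$ on $(-\infty,a]$ and that $D'$ is convex on $[a,b]$. If $D'(b)\le0$, then $D$ cannot increase after it starts to decrease on $[a,b]$, so $D\ge\min\{D(a),D(b)\}\ge0$ there. It thus suffices to prove $D'(b)\le0$, which reads

$$\mathbb E(S-b)_+\le\mathbb E(T-b)_+.\tag{3.4}$$

From the definition of $Z'$ and the Cauchy–Schwarz inequality,

$$s^2-V\le\mathbb E[T^2;\,U\le u],\qquad uV\le\mathbb E[T^2;\,T\ge b].\tag{3.5}$$

The variables $T/s$ have variance 1 and converge in law to $N(0,1)$, so their squares are uniformly integrable. By the first inequality, $u$ stays away from 0, and hence $b/s$ is bounded below. Also, $S/s$ converges in law to $N(0,\kappa)$. If $b/s$ has a finite limit along a subsequence, then (3.4) eventually holds along it, because $\kappa<1$.

Otherwise $b/s\to\infty$. Then (3.5) gives $V=o(s^2)$, so we are in situation (2). Eventually $\mathbb ET^4\le4s^4$ and $\mathbb ES^4\le4V^2$. From $uV\le2s^2\,\mathbb P(T\ge b)^{1/2}$ and (2.3) we get $b=o(s^2)$. Lemma 2.2, applied to $-T$, gives
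$$\mathbb E[T^2;\,T\ge b]\sim\zeta b^2,\qquad\mathbb E(T-b)_+\sim\zeta s^2/b.$$
Consequently,
$$\mathbb E(T-b)_+\ge(1-o(1))\frac{uVs^2}{b^3},\qquad\text{while}\qquad\mathbb E(S-b)_+\le\frac{\mathbb ES^4}{b^3}\le\frac{4V^2}{b^3}.$$
Since $V=o(s^2)$, (3.4) follows. This contradiction completes the proof. ∎

Can the portfolio size be chosen independently of the moment gap? The following example shows that it cannot, and that the logarithm in Theorem 3.1(2) is of the right order.

**Example 3.3.** Fix $n\ge3$ and $N\ge1$. For $0<\eta<1/r$, let
$$\tau=B_{r,\eta}+2^r\sum_{i=1}^r\delta_{i\eta}*B_{n,1}.$$
Let $X$ and $Y$ have the laws $(\tau^-+\delta_1+\delta_2)/L$ and $(\tau^++\delta_1+\delta_2)/L$. The normalizing constant satisfies $3\le L\le L_n$, with $L_n$ depending only on $n$. Then $X\le_{n\text{-wcx}}Y$, and both take values in $[0,n+1]$. Let $S,T$ be the sums of $N$ copies, and define $P,Q,c$ as in Case 1 above. Here $c=N\eta^r/L$.

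On $(-\infty,1)$, the measure $(-1)^r\tau$ has a unit atom at 0 and negative atoms at $\eta,\dots,r\eta$. Hence $P$ is concentrated on $[\eta,\infty)$, and $Q|_{(-\infty,1)}=L^{-N}\delta_0$.

Suppose that the chain in (3.1) whose *odd* degree comes first exists, and let $Z$ be its middle term. For either parity of $r$, this implies
$$J_n\mathcal L(Z)\le J_nP,\qquad J_r\mathcal L(Z)\le J_rQ,\qquad J_n(Q-\mathcal L(Z))\le c.$$
The first inequality forces $Z\ge\eta$. The second gives $\mathbb E(1-Z)_+^{r-1}\le L^{-N}$, and so $\mathbb E(1-Z)_+^r\le(1-\eta)L^{-N}$. The third, at $t=1$, then requires
$$\eta^{r-1}\ge L^{1-N}/(N\,r!).$$
This fails for $\eta=L_n^{-N}/(N\,r!)$, so for that value the chain does not exist.

After dividing the risks by $n+1$, we have $V\ge N/C$ and $\log(2+1/\Delta)\le CN$, with $C$ depending only on $n$. Also $\Delta\to0$ as $N\to\infty$. Thus the threshold in Theorem 3.1(2) cannot be replaced by any function that is $o(\log(1/\Delta))$ as $\Delta\to0$.

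## 4 Separation theorem for the $(n,m)$-CX order

In this section $S_N$ and $T_N$ are the sums of $N$ copies of $X$ and $Y$. A list $(k_1,\dots,k_d)$ *separates* $S_N$ and $T_N$ if there are $Z_1,\dots,Z_{d-1}\in L^{n-1}$ with
$$S_N\le_{k_1\text{-cx}}Z_1\le_{k_2\text{-cx}}\cdots\le_{k_{d-1}\text{-cx}}Z_{d-1}\le_{k_d\text{-cx}}T_N.$$
Repeated degrees and trivial steps are allowed.

**Theorem 4.1.** Let $1\le\ell<n$ and $k_1,\dots,k_d\in\{1,\dots,n\}$. The following are equivalent.

1. For all nondegenerate $X,Y\in L^{n-1}$ with $X\le_{(n,\ell-1)\text{-cx}}Y$ and $\mathbb E[X^\ell]\ne\mathbb E[Y^\ell]$, the list separates $S_N$ and $T_N$ for all sufficiently large $N$.
2. The list contains $\ell$, $n$, and some $k>\ell$ with $k-\ell$ odd. The choice $k=n$ is allowed.

If (2) fails, there is a bounded pair as in (1) whose sums the list separates for no $N$.

*Proof.* We prove that (2) implies (1). The remaining assertions are proved in Example 4.3.

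For $n=\ell+1$, use the classical separation theorem or Theorem 3.1(1). So let $n\ge\ell+2$. Letting $t\to-\infty$ in (2.1) shows that $\mathbb E[Y^\ell]>\mathbb E[X^\ell]$.

Let $\mu,\nu$ be the laws of the two sums, after a common increasing affine map specified below, and let $\sigma=\nu-\mu$. Call a signed measure $\tau$ *admissible at $\mu$* if $\mu+\tau\ge0$, and *admissible at $\nu$* if $\nu-\tau\ge0$.

Select one occurrence of each of $\ell,k,n$ in the list, using the same occurrence if $k=n$. Put $\Lambda=\mu$ if $k$ precedes $\ell$, and $\Lambda=\nu$ otherwise. Define $\Lambda'$ in the same way from the position of $n$. For large $N$ we construct mutually singular measures $\gamma,\beta$ such that

$$
\gamma\in\mathscr C_k\text{ is admissible at }\Lambda,\qquad
\beta\in\mathscr C_n\text{ is admissible at }\Lambda',\qquad
I_\ell(\sigma-\gamma-\beta)\ge0.\tag{4.1}
$$

This suffices. Use $\sigma-\gamma-\beta$, $\gamma$ and $\beta$ as the increments at the selected positions, adding the last two if $k=n$, and use zero elsewhere. Each intermediate measure arises from $\mu$ by adding, or from $\nu$ by subtracting, mutually singular admissible measures. It is therefore a probability measure.

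*Case 1. Suppose $\ell\ge2$.* Normalize so that $\mathbb EX=\mathbb EY=0$ and $\operatorname{Var}Y=1$. Let $\mu,\nu$ be the laws of $S_N/\sqrt N$ and $T_N/\sqrt N$. Put
$$\varepsilon=N^{1-\ell/2},\qquad g_N=I_\ell\sigma/\varepsilon,\qquad\omega=(\mathbb E[Y^\ell]-\mathbb E[X^\ell])/\ell!.$$
Let $\varphi$ and $\varphi_X$ be the centered normal densities with variances 1 and $\operatorname{Var}X$. Set $\psi=\varphi-\varphi_X$ if $\ell=2$, and $\psi=(-1)^\ell\omega\varphi^{(\ell)}$ if $\ell\ge3$. We identify densities with measures. Then $g:=I_\ell\psi$ is strictly positive, and $\psi>0$ on $[b,\infty)$ for some $b\ge2$.

*Step 1: estimates.* We show that

$$
g_N\to g\text{ locally uniformly},\qquad\int_1^\infty y^{r-\ell}|g_N(y)-g(y)|\,dy\to0.\tag{4.2}
$$

For $a\ge1$, Fubini's theorem gives

$$
\int_a^\infty y^{r-\ell}|g_N(y)|\,dy\le\frac C\varepsilon\int_{x>a}x^r\,d(\mu+\nu).\tag{4.3}
$$

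For $\ell=2$, (4.2) follows from the central limit theorem, (F1) and (4.3).

For $\ell\ge3$, put $a=\sqrt{(\ell-3/2)\log N}$. In view of (4.3), it is enough to prove

$$
\sup_{\mathbb R}|g_N-g|=O(N^{-1/2}),\qquad\int_{|x|>a}|x|^r\,d(\mu+\nu)=o(\varepsilon).\tag{4.4}
$$

The first bound is an expansion for smooth test functions, of the kind studied by Götze and Hipp (1978), and has a short direct proof. Let $f_X,f_Y$ be the characteristic functions of $X,Y$, and let $z=\theta/\sqrt N$. The continuous integrable function $g_N$ has Fourier transform

$$
\widehat g_N(\theta)=\frac{f_Y(z)^N-f_X(z)^N}{\varepsilon(i\theta)^\ell}
=\frac{f_Y(z)-f_X(z)}{(iz)^\ell}\cdot\frac1N\sum_{j=0}^{N-1}f_X(z)^jf_Y(z)^{N-1-j}.
$$

Both variables have variance 1 and a finite moment of order $\ell+1$. For $|z|\le z_0$, with $z_0$ small, the first factor is $\omega+O(|z|)$. Each product in the sum is $\exp\{-(N-1)z^2/2+O(N|z|^3)\}$. On this range, therefore,
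$$|\widehat g_N(\theta)-\omega e^{-\theta^2/2}|\le CN^{-1/2}(1+|\theta|^3)e^{-\theta^2/8}.$$
On $|\theta|>z_0\sqrt N$ we use $|\widehat g_N(\theta)|\le2/(\varepsilon|\theta|^\ell)$, whose integral there is $O(N^{-1/2})$. Since $g=\omega\varphi$, Fourier inversion proves the first bound.

For the second bound, put $y_N=N^{1/(8r)}$. By (F2), $(\mu+\nu)(|x|>a)=O(\varepsilon N^{-1/4})$. So the range $a<|x|\le y_N$ contributes $O(\varepsilon N^{-1/8})$. By (F3), the remaining range contributes at most
$$C\int_{y_N/2}^\infty y^{r-1}(\mu+\nu)(|x|\ge y)\,dy=O\big(N^{1-r/2}+y_N^{r-2K}\big).$$
This is $o(\varepsilon)$ for large fixed $K$, because $r\ge\ell+1$.

*Step 2: the left tail.* Let $(P,Q)=(\mu,\nu)$ for even $\ell$, and $(P,Q)=(\nu,\mu)$ for odd $\ell$. Keep the above $a$ if $\ell\ge3$, and let $a$ be a large constant if $\ell=2$. Put $\pi=P|_{(-\infty,-a)}$ and $\lambda=\Lambda|_{[0,1]}$. Define
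$$\gamma=(-1)^k(\pi-p\lambda),$$
where $\pi-p\lambda$ is the $k$-correction of $\pi$. By Lemma 2.1(1), $\gamma\in\mathscr C_k$. By (R1), together with (4.4) or (F1), we eventually have
$$\sup_{[0,1]}|p|\le\varepsilon\min\Big\{1,\ \tfrac12\min_{[0,1]}g\Big\}.$$
The tail part of $\gamma$ is $-\mu|_{(-\infty,-a)}$ for even $\ell$ and $\nu|_{(-\infty,-a)}$ for odd $\ell$. Hence $\gamma$ is admissible at $\Lambda$.

Since $k-\ell$ is odd, (2.1) gives
$$I_\ell(\sigma-\gamma)=J_\ell(Q-P)+J_\ell\pi-J_\ell(p\lambda),\qquad J_\ell(Q-P)=\varepsilon g_N.$$
On $(-\infty,-a]$ the right side equals $J_\ell Q\ge0$. On $[0,1]$ it is nonnegative by (4.2) and the bound on $p$. On $[1,b]$ it equals $\varepsilon g_N>0$.

On $[-a,0]$ it is at least $\varepsilon g_N+J_\ell P(-a)$. For $\ell=2$ this is positive by (4.2). For $\ell\ge3$, (4.4) gives $\varepsilon g_N\ge-C\varepsilon N^{-1/2}$, while (F2) with $\kappa=\ell-5/4$ gives
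$$J_\ell P(-a)\ge\frac{P((-\infty,-a-1])}{(\ell-1)!}\ge\varepsilon N^{-3/8-o(1)}.$$
Thus $I_\ell(\sigma-\gamma)\ge0$ on all of $(-\infty,b]$ for large $N$.

*Step 3: the right tail.* Let $R\ge b+2$ be a constant, to be fixed below, and let $E=[R+2,R+3]$. Take a smooth $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,R]$ and 1 on $[R+1,\infty)$. Take $\eta\in(0,1)$ with $\eta\varphi<\psi$ on $E$. Put
$$\rho=\chi\sigma-\eta\varepsilon\,\nu|_E,\qquad\rho_*=\chi\psi-\eta\varphi1_E.$$
Then $0\le\rho_*\le\psi1_{[R,\infty)}$. We claim that

$$\varepsilon^{-1}I_j\rho\to I_j\rho_*\quad\text{locally uniformly, for }j=\ell\text{ and }j=n.\tag{4.5}$$

For the term $\nu|_E$, use the central limit theorem. For the term $\chi\sigma$, let $f(x)=\chi(x)(x-t)_+^{j-1}/(j-1)!$. Taylor's formula gives
$$\varepsilon^{-1}\int f\,d\sigma=\int g_N\,df^{(\ell-1)}.$$
The measure $df^{(\ell-1)}$ has an atom $\chi(t)$ at $t$ if $j=\ell$. Apart from this, it has a density bounded by $Cy^{r-\ell}1_{[R,\infty)}(y)$, locally uniformly in $t$. So (4.5) follows from (4.2).

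On $(-\infty,R]$, the function $I_n\rho$ is a polynomial determined by the moments of $\rho$. Hence (4.5) also gives $M_j(\rho)/\varepsilon\to M_j(\rho_*)$ for $j\le r$.

Let $\beta=\rho-p'\Lambda'|_{[b,b+1]}$ be the $n$-correction of $\rho$. On $[R+3,\infty)$ we have $I_n\rho=I_n\sigma\ge0$. On $[R,R+3]$ we eventually have $I_n\rho>0$, by (4.5). Lemma 2.1(2) and (R2) give $\beta\in\mathscr C_n$.

Put $\kappa_0=I_\ell(\psi1_{[b+1,b+2]})(b+1)>0$. The moments of $\rho_*$ tend to 0 as $R\to\infty$. By (R1), we can fix $R$ so that eventually $|p'|\le\varepsilon\min\{1,\kappa_0/2\}$ on $[b,b+1]$. Then $\beta$ is admissible at $\Lambda'$, because

$$
\mu+\rho=(1-\chi)\mu+(\chi-\eta\varepsilon1_E)\nu,\qquad
\nu-\rho=\chi\mu+(1-\chi+\eta\varepsilon1_E)\nu.
$$

On $(R+1,\infty)$ the measure $\sigma-\beta$ is nonnegative. On $[b,R+1]$, the function $\varepsilon^{-1}I_\ell(\sigma-\rho)$ converges uniformly to $I_\ell(\psi-\rho_*)$. This limit is strictly positive there, and it is at least $\kappa_0$ on $[b,b+1]$. With the bound on $p'$, we get $I_\ell(\sigma-\beta)\ge0$ on $[b,\infty)$.

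Finally, $I_\ell\gamma=0$ on $[b,\infty)$ and $I_\ell\beta=0$ on $(-\infty,b]$. This proves (4.1) in Case 1.

*Case 2. Suppose $\ell=1$.* Then $k$ is even and $r\ge2$. Normalize so that $\mathbb EX=0$ and $\mathbb EY=1$. Let $\mu,\nu$ be the laws of $S_N,T_N$, without rescaling.

*Step 1: a gap of order $N$ between the right tails.* By (F1), there is $M_0$ such that $\|S_M\|_r\le M$ for all $M\ge M_0$. For such $M$ we have $(S_M)_+\le_{(n,0)\text{-cx}}T_M$. For $t\ge0$, the required inequality is inherited from $S_M$. For $t<0$, it follows from
$$\|(S_M)_+-t\|_r\le M-t\le\|(T_M-t)_+\|_r.$$

Split $S_N$ into $\lfloor N/M_0\rfloor$ blocks with lengths in $[M_0,2M_0)$. Let $L$ be the sum of the negative parts of the block sums. Then $S_N+L\le_{(n,0)\text{-cx}}T_N$ by (2.2). Each block sum is negative with positive probability. Bounding $|S_N|^r$ by $N^{r-1}$ times the sum of the absolute $r$-th powers of the block sums, and using independence, we get
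$$\mathbb E[|S_N|^re^{-L}]\le CN^r\vartheta^N$$
for some $\vartheta<1$. Hence there are $\eta\in(0,1)$ and $c>0$ with $\mathbb E[|S_N|^r;\,L<\eta N]\le e^{-cN}$ for large $N$. It follows that
$$\mathbb E(S_N-t)_+^r\le\mathbb E(T_N-t-\eta N)_+^r+e^{-cN},\qquad t\ge0.$$

Since $Y$ is nondegenerate, its Cramér rate function is finite just to the right of the mean. By convexity it tends to 0 there. By the lower bound in Cramér's theorem, which needs no exponential moments (Dembo and Zeitouni, 1998, Theorem 2.2.3), we can choose $0<\eta'<\eta/4$ such that $b=(1+\eta')N$ eventually satisfies $\mathbb P(T_N\ge b+1)\ge e^{-cN}$.

Put $t_0=b+1-\eta N$, so that $0\le t_0\le(1-\eta/2)N$ for large $N$. Since $(y-b)_+^r\ge(y-b-1)_+^r+1_{\{y\ge b+1\}}$, we obtain

$$I_n\mu(t_0)\le I_n\nu(b).\tag{4.6}$$

*Step 2: the two tails.* Let $u=N+2\sqrt N$ and
$$\rho_0=\nu|_{(b,\infty)}+w\,\nu|_{(u,b]}-\mu|_{(u,\infty)},\qquad
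w=\frac{\mathbb E[S_N^r;\,S_N>u]}{\nu((u,b])\,(\eta N/2)^r}.$$
By (F1) and the central limit theorem, $w=o(N^{-r/2})$. We have $I_n\rho_0\ge0$ on $[0,\infty)$. On $[0,t_0]$ this follows from the choice of $w$, on $[t_0,b]$ from (4.6), and on $[b,\infty)$ from $I_n\sigma\ge0$.

Let $z,z'\in\{0,N\}$ be the means of $\Lambda,\Lambda'$, and let $\kappa>0$ be a small constant. Define

- $\gamma$ as the $k$-correction of $\pi=\nu|_{(-\infty,-3\sqrt N)}$ by the restriction of $\Lambda$ to $z+[-2,-1]\sqrt N$;
- $\beta$ as the $n$-correction of $\rho_0+\kappa\Lambda'|_{z'+(2,3]\sqrt N}$ by the restriction of $\Lambda'$ to $z'+[0,1]\sqrt N$.

These two measures are mutually singular for large $N$.

In the coordinate $(x-z)/\sqrt N$, the absolute moments of $\pi$ up to order $r$ tend to 0, by (F1). The same holds for $|\rho_0|$ in the coordinate $(x-z')/\sqrt N$. Here we use (F1), the bound on $w$, and $|x-z'|\le C(x-N)$ for $x>b$. In these coordinates $\Lambda$ and $\Lambda'$ converge to nondegenerate normal laws.

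Lemma 2.1 and (R2) therefore give $\gamma\in\mathscr C_k$ and $\beta\in\mathscr C_n$ for large $N$. By (R1), the correcting polynomials and the total variation of $\gamma+\beta$ are at most $C\kappa+o(1)$, with $C$ independent of $\kappa$. For small $\kappa$, both measures are thus admissible.

The measure $\sigma-\gamma-\beta$ has total mass zero. It is nonpositive on $(-\infty,-3\sqrt N)$ and nonnegative on $(u,\infty)$. So $I_1(\sigma-\gamma-\beta)\ge0$ outside $[-3\sqrt N,u]$. On this interval, the central limit theorem bounds $I_1\sigma$ below by a positive constant that does not depend on $\kappa$. Taking $\kappa$ small enough proves (4.1). ∎

**Corollary 4.2.** Let $n\ge2$, $0\le m<n$, and $X,Y\in L^{n-1}$ with $X\le_{(n,m)\text{-cx}}Y$. For all sufficiently large $N$, every permutation of $(m+1,\dots,n)$ separates $S_N$ and $T_N$, with at most three nontrivial steps.

*Proof.* If the first $n-1$ moments agree, then $S_N\le_{n\text{-cx}}T_N$. Otherwise let $\ell\ge m+1$ be the order of the first moment that differs. If $X$ and $Y$ are nondegenerate, apply Theorem 4.1 to the sublist formed by $\ell$, $\ell+1$ and $n$.

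If $X$ is constant, then $X\le\mathbb EY$. If $Y$ is constant, then $X\le Y$ almost surely. In both cases $X\le_{2\text{-wcx}}Y$ and $\ell\le2$. The classical separation theorem applies, and its step of degree 1 is trivial when $\ell=2$. ∎

Aggregation does not remove every obstruction. The next example shows that each requirement in Theorem 4.1(2) is needed, and it completes the proof of that theorem.

**Example 4.3.** Given $1\le\ell<n$, let
$$\tau=\delta_{-4n}*B_{\ell+1,1}+\delta_{-3n}*B_{\ell,1}+\sum_{j\ge1}2^{-j}\,\delta_{-2n3^{-j}}*B_{n,3^{-j}}.$$
Let the laws of $X$ and $Y$ be proportional to $\tau^-+\delta_0$ and $\tau^++\delta_0$. These variables are nondegenerate, take values in $[-4n,0]$, and satisfy the assumptions in Theorem 4.1(1).

Fix any $N$, put $\sigma=\mathcal L(T_N)-\mathcal L(S_N)$, and suppose that a list separates the two sums. Then $\sigma$ is a sum of increments from the corresponding cones $\mathscr C_{k_i}$. Discard the increments that are zero.

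*The least remaining degree is $\ell$.* Call it $k_*$. All moments of $\sigma$ of order below $k_*$ vanish, so $k_*\le\ell$. Increments of degree $k_*$ contribute positively to $M_{k_*}(\sigma)$, and the others contribute zero. Hence $k_*=\ell$.

*Some remaining degree has the opposite parity.* Otherwise $(-1)^\ell J_n\sigma\ge0$. But $(-1)^\ell\sigma$ is concentrated on $[-4nN,0]$ and has a negative atom at $-4nN$. So $(-1)^\ell J_n\sigma<0$ just to the right of that point.

*The degree $n$ occurs.* Otherwise $I_{n-1}\sigma\ge0$. The function $f=I_{n-1}B_{n,1}$ is bounded and nonzero, vanishes outside $[0,n]$, and has integral zero. Choose $y$ with $f(y)<0$, and put
$$t_j=(y-2n)3^{-j},\qquad w_j=2^{-j}3^{-j(n-2)}.$$
The intervals $[-2n3^{-j},-n3^{-j}]$ are disjoint. Hence $I_{n-1}\tau$ equals $w_jf(y)$ at $t_j$, is at most $w_j\sup|f|$ on $[t_j,0)$, and vanishes on $[0,\infty)$.

By (2.2), $\sigma=\tau*K$ for a finite nonnegative measure $K$ on $(-\infty,0]$ with $K(\{0\})>0$. Therefore
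$$I_{n-1}\sigma(t_j)\le w_j\big[f(y)K(\{0\})+K((t_j,0))\sup|f|\big],$$
and the right side is negative for large $j$.

## 5 Discussion

For large i.i.d. sums, whether a list separates all pairs in Theorem 4.1 depends only on which degrees it contains. The shortest such lists have two entries when $n-\ell$ is odd, and three entries when $n-\ell$ is even. Their roles are distinct: the degree $\ell$ changes the first unequal moment, the degree $n$ accounts for the right tail, and the degree of opposite parity accounts for the left tail.

The first version of Su et al. (2026) states two conjectures for single risks. Their Conjecture 5.1 asserts the first chain in (3.1) for $N=1$. Example 3.3 shows that this is false for even $n\ge4$, and that no fixed portfolio size repairs it in those degrees.

Theorem 3.1(1) and Corollary 4.2 show that the chains in both conjectures do exist once $X$ and $Y$ are replaced by sufficiently large i.i.d. sums. For the second part of their Conjecture 5.2, take the degrees in increasing order and stop after the step of degree $k$, where $m<k<n$. This gives
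$$S_N\le_{(k,m)\text{-cx}}Z\le_{(n,k)\text{-cx}}T_N.$$

Our quantitative bound covers the weak $n$-convex order with bounded risks, and the proof does not give an explicit value of $C_n$. The matching lower bound concerns the chain whose odd degree comes first. We do not know the optimal portfolio size in Theorem 4.1 when $n\ge\ell+2$.
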